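# Guard Complexity of Residual Symbolic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the guards of *residual symbolic finite-state automata* (RSFA) must be. The learning algorithm of [4, 5] returns an RSFA with the fewest states. Over an explicit alphabet this bounds the size of the whole automaton [8], but we show that for symbolic automata (SFA) it does not. With guards written as DNFs or as OBDDs in a fixed variable order, the canonical RSFA can be exponentially larger than a reduced one. Moreover, every RSFA for a language with few prime residuals can be exponentially larger than an SFA for it. With guards written as Boolean circuits, each of these two costs is polynomial if and only if PSPACE ⊆ P/poly. For comparison, state-minimal nondeterministic SFAs with circuit guards can always be kept of polynomial size if and only if NEXP ⊆ P/poly, and their state minimization problem is NEXP-complete. For RSFAs that problem is PSPACE-complete.

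**Author Keywords**

Residual symbolic finite-state automata; guard size; state minimization; circuit complexity.

---

Let $\mathcal{A}$ be an effective Boolean algebra with alphabet $\mathfrak{D}$, predicate set $\Psi$ and denotation function $[\![\_]\!]$. An SFA $M=(\mathcal{A},Q,Q_0,F,\Delta)$ has a finite transition relation $\Delta\subseteq Q\times\Psi\times Q$, whose predicates are called *guards*. We write $\delta(S,u)$ for the set of states reached from $S\subseteq Q$ by a word $u$, and $L_q$ for the language accepted from $q$. We put $L_S=\bigcup_{q\in S}L_q$ and $L(M)=L_{Q_0}$. An SFA is *state-minimal* if no equivalent SFA has fewer states.

The *size* $|M|$ is the number of states and transitions plus the total size of the guards. In a *propositional* algebra, $\mathfrak{D}=\{0,1\}^\nu$, and $\nu$ is also counted in $|M|$. Its predicates may be written as circuits, DNFs or OBDDs.

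The *residuals* of a language $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$, and they form the set $Res(L)$. A residual is *prime* if it is not the union of the residuals strictly contained in it. Let $n$ be the number of residuals and $k$ the number of primes. Both are finite when an SFA accepts $L$, and then each residual is a union of primes. Each residual is also a union of state languages of any SFA for $L$.

An SFA is an RSFA if all its state languages are residuals of its language. Every prime is then a state language, so there are at least $k$ states. An RSFA with exactly $k$ states is *reduced*. The *canonical* RSFA is the reduced one whose states are the primes, in which $P$ is initial if $P\subseteq L$ and final if $\epsilon\in P$, and in which the guard from $P$ to $P'$ denotes
$$G(P,P')=\{a\in\mathfrak{D}\mid P'\subseteq a^{-1}P\}.$$
These notions come from [8] and [4]. The size of the canonical RSFA is measured with its guards written as compactly as possible.

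The learner of [2] for explicit alphabets returns the canonical automaton, whereas the symbolic learner of [4] promises only a reduced one. Over an explicit alphabet both have at most $k^2|\mathfrak{D}|$ transitions. We ask whether the symbolic case is equally harmless. *If a language has a small SFA and few primes, does it have a small RSFA? If it has a small RSFA, is the canonical one small?*

We begin with two upper bounds that hold over every algebra. The first says that reducing an RSFA requires only disjunctions.

**Proposition 1.** Every RSFA $M$ has an equivalent reduced RSFA whose guards are disjunctions of guards of $M$.

*Proof.* Take the states, initial states and final states of the canonical RSFA. Let the guard from $P$ to $P'$ be
$$\bigvee\{\varphi\mid (p,\varphi,q)\in\Delta,\ L_p\subseteq P,\ P'\subseteq L_q\}.$$
If $a$ satisfies it, then $P'\subseteq a^{-1}P$. Conversely, $P=L_p$ for some $p$, so $a^{-1}P=\bigcup_{q\in\delta(p,a)}L_q$, and each $L_q$ is a union of primes. Thus the $a$-successors of $P$ have union $a^{-1}P$. By induction on word length, state $P$ accepts $P$. ∎

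The second bound uses the parameters of [4]. For $P\in Res(L)$, let $\Gamma_P$ consist of the sets $\{a\mid K\subseteq a^{-1}P\}$ with $K\in Res(L)$. Let $\Phi$ consist of all unions of members of a single $\Gamma_P$. Suppose that a deterministic algorithm $\Lambda$ learns each member of $\Phi$ with at most $\mathcal{E}$ equivalence queries (EQs) and $\mathcal{M}$ membership queries (MQs).

**Proposition 2.** Let $M$ be any SFA for $L$. Each $G(P,P')$ is denoted by a conjunction of at most $\min\{n,\,12(\mathcal{E}+\mathcal{M})\}$ disjunctions of guards of $M$.

*Proof.* Let $P=u^{-1}L$. Among the residuals $a^{-1}P$ that do not include $P'$, let $K_1,\dots,K_r$ be the maximal ones. Clearly $r\le n$. Choose $a_i$ with $K_i=a_i^{-1}P$, and choose $v_i\in P'\setminus K_i$. Then $a\in G(P,P')$ iff $v_i\in a^{-1}P$ for all $i$. The $i$-th condition is the disjunction of the guards of those $(p,\varphi,q)\in\Delta$ with $p\in\delta(Q_0,u)$ and $v_i\in L_q$.

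For $I\subseteq\{1,\dots,r\}$, the set $\bigcup_{i\in I}\{a\mid K_i\subseteq a^{-1}P\}$ belongs to $\Phi$. It contains $a_j$ iff $j\in I$, because the $K_i$ are pairwise incomparable. We finish with the VC-dimension bound of [12], giving the argument for completeness.

Consider these $2^r$ sets as candidate targets. Suppose that more than $2^{0.82r}$ candidates are consistent with the answers so far. The binary entropy of $1/4$ is below $0.82$, so by subadditivity of entropy some $a_i$ lies in between a quarter and three quarters of them. A teacher can answer an MQ by majority and an EQ with this $a_i$, keeping at least a quarter of the candidates. Hence $\Lambda$ makes at least $0.09r$ queries on some target, and $r\le 12(\mathcal{E}+\mathcal{M})$. ∎

In particular, over an interval algebra the canonical guards need no endpoints beyond those occurring in $M$. Over propositional algebras, we now show that they may have to compute the outcome of an arbitrary space-bounded computation.

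A *machine of width* $\ell\ge1$ consists of a map $T\colon\{0,1\}^\ell\to\{0,1\}^\ell$ and disjoint nonempty sets $H_0,H_1\subseteq\{0,1\}^\ell$ with $T(H_e)\subseteq H_e$. For $e\in\{0,1\}$, let
$$A_e=\{c\mid T^i(c)\in H_e\text{ for some }i\ge0\}.$$
The sets $A_0$ and $A_1$ are disjoint, and $c\in A_e$ iff $T(c)\in A_e$. A *trajectory from* $c$ is a word $c\,T(c)\cdots T^i(c)$ with $i\geq 0$. The $j$-th bit of $c$ is written $c[j]$.

Given a machine, we build an SFA $M$ over $\mathfrak{D}=\{0,1\}^2\times\{0,1\}^\ell$. Its $2\ell+5$ states are $\mathsf{i},\mathsf{f},\mathsf{b},\mathsf{p}_0,\mathsf{p}_1$, and $\mathsf{d}_{j,\beta}$ for $1\le j\le\ell$ and $\beta\in\{0,1\}$. The only initial state is $\mathsf{i}$ and the only final state is $\mathsf{f}$. We identify configurations with the letters of $C=\{00\}\times\{0,1\}^\ell$. Letters outside $C$ serve as markers:
$$Z_{\mathsf{p}_e}=\{(01,x)\mid x[1]=e\},\qquad Z_{\mathsf{d}_{j,\beta}}=\{(1\beta,x)\mid x[j]=1\}.$$
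Each $Z_q$ has a letter $z_q$ that lies in no other marker set. The transitions are as follows.

- *Rule 1*: $\mathsf{f}\to\mathsf{f}$ on $\mathfrak{D}$.
- *Rule 2*: $\mathsf{d}_{j,\beta}\to\mathsf{f}$ on $\{c\in C\mid c[j]\ne\beta\}\cup Z_{\mathsf{d}_{j,\beta}}$.
- *Rule 3*: For $q\in\{\mathsf{b},\mathsf{p}_0,\mathsf{p}_1\}$, $q\to q$ on $C$, and $q\to\mathsf{d}_{j,\beta}$ on $\{c\in C\mid T(c)[j]=\beta\}$.
- *Rule 4*: $\mathsf{p}_e\to\mathsf{f}$ on $H_e$.
- *Rule 5*: $\mathsf{i}\to q$ on $Z_q$, for every $q$ of the form $\mathsf{p}_e$ or $\mathsf{d}_{j,\beta}$.
- *Rule 6*: $\mathsf{i}\to\mathsf{b}$ on $C$, and $\mathsf{i}\to\mathsf{d}_{j,\beta}$ on $\{c\in C\mid c[j]=\beta\}$.

Let $M^\circ$ be $M$ without the state $\mathsf{b}$ and without Rule 6. Put $L=L(M)$ and $L^\circ=L(M^\circ)$. Write $B$, $P_e$ and $D_{j,\beta}$ for the languages of $\mathsf{b}$, $\mathsf{p}_e$ and $\mathsf{d}_{j,\beta}$ in $M$. The latter two are the same in $M^\circ$. All these languages are closed under appending letters, and
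$$P_e=B\cup C^*H_e\mathfrak{D}^*,\qquad R_c:=c^{-1}L=B\cup\bigcup_j D_{j,c[j]}\quad(c\in C).$$

**Lemma 1.** For $c\in C$ and $e\in\{0,1\}$, we have $P_e\subseteq R_c$ iff $c\notin A_e$.

*Proof.* A word of $C^+$ lies in $B$ iff it has consecutive letters $c',c''$ with $c''\ne T(c')$. It lies in $\bigcup_jD_{j,c[j]}$ iff its first letter is not $c$. Hence $C^+\setminus R_c$ is the set of trajectories from $c$.

If $c\in A_e$, some trajectory from $c$ belongs to $C^*H_e\subseteq P_e$, so $P_e\not\subseteq R_c$. Otherwise $C^*H_e\subseteq R_c$. Since $R_c$ includes $B$ and is closed under appending letters, it includes $P_e$. ∎

Fix $h_e\in H_e$. To each state $q\ne\mathsf{b}$ we assign a word $w_q\in L_q$:
$$w_{\mathsf{f}}=\epsilon,\qquad w_{\mathsf{i}}=z_{\mathsf{p}_0}h_0,\qquad w_{\mathsf{d}_{j,\beta}}=z_{\mathsf{d}_{j,\beta}},\qquad w_{\mathsf{p}_e}=h_e.$$
The rules give the following three properties, in both $M$ and $M^\circ$.

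- *Property 1*: $w_{\mathsf{f}}$ is accepted only from $\mathsf{f}$.
- *Property 2*: If $q=\mathsf{i}$ or $q=\mathsf{d}_{j,\beta}$, then $w_q$ is accepted only from $q$ and $\mathsf{f}$.
- *Property 3*: $w_{\mathsf{p}_e}\notin P_{1-e}$.

**Lemma 2.** Each of $L$ and $L^\circ$ has exactly $2\ell+4$ primes, namely the languages $L_q$ with $q\ne\mathsf{b}$. Every SFA for either language has at least $2\ell+4$ states. In particular, $M^\circ$ is a reduced RSFA.

*Proof.* Every $L_q$ with $q\neq\mathsf{b}$ is a residual. Indeed, $\epsilon$ leads exactly to $\mathsf{i}$, each $z_q$ leads exactly to $q$, and $z_{\mathsf{d}_{1,0}}z_{\mathsf{d}_{1,0}}$ leads exactly to $\mathsf{f}$.

Suppose that $\mathsf{b}\in\delta(\mathsf{i},u)$ in $M$. By Rules 3 and 6, there is $c\in C$ such that $\delta(\mathsf{i},u)$ also contains all the states $\mathsf{d}_{j,c[j]}$. Choose $e$ with $c\notin A_e$. Lemma 1 gives $B\subseteq P_e\subseteq R_c\subseteq u^{-1}L$, so $P_e$ can replace $B$ in the union that forms $u^{-1}L$. Thus, for both languages, every residual is a union of languages $L_q$ with $q\ne\mathsf{b}$. Every prime is therefore one of them.

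For the lower bound we use a fooling set [1]. Let $N$ be any SFA for the language. For each $q\ne\mathsf{b}$, the residual $L_q$ is a union of state languages of $N$. So $N$ has a state $s_q$ with
$$w_q\in L_{s_q}\subseteq L_q.\tag{1}$$
If $s_q=s_{q'}$, then $w_q\in L_{q'}$ and $w_{q'}\in L_q$, and Properties 1–3 force $q=q'$. Hence $N$ has at least $2\ell+4$ states. Taking $N$ to be the canonical RSFA gives $k\ge2\ell+4$. ∎

A predicate *decides* the machine if it is true on $A_1$ and false on $A_0$. The guards of $M$ and $M^\circ$ describe at most one step of the machine, but the guards in the next lemma describe its final outcome.

**Lemma 3.**

(a) In the canonical RSFA of $L^\circ$, the guard from $P_1$ to $P_0$ decides the machine.

(b) Let $N$ be any RSFA for $L$, with any number of states, or any state-minimal SFA for $L$. Then a disjunction of guards of $N$ decides the machine.

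*Proof.* (a) Let $c\in A_1$. Then $T(c)\notin A_0$, and Lemma 1 and Rule 3 give $P_0\subseteq R_{T(c)}\subseteq c^{-1}P_1$.

Now let $c\in A_0$. Choose $i\ge1$ with $T^i(c)\in H_0$, and put $w=T(c)\cdots T^i(c)$. Then $w\in P_0$. The word $cw$ is a trajectory with no letter in $H_1$, so $cw\notin P_1$. Hence $P_0\not\subseteq c^{-1}P_1$.

(b) Let $\psi$ be the disjunction of the guards of $N$ that lead from an initial state to a state whose language includes $P_0$. If $c\in C$ satisfies $\psi$, then $P_0\subseteq R_c$. By Lemma 1, $\psi$ is false on $A_0$.

Let $c\in A_1$. Choose $c'\in C$ with $c'\ne T(c)$, so that $cc'\in B\subseteq R_c$. Reading $c$ from an initial state, $N$ can reach a state $s$ with $cc'\in L_s\subseteq R_c$. We claim that for $q\ne\mathsf{b}$,
$$w_q\in R_c\ \text{ and }\ cc'\in L_q\quad\text{imply}\quad q\in\{\mathsf{p}_0,\mathsf{p}_1\}.\tag{2}$$
Indeed, $w_{\mathsf{f}}$ and $w_{\mathsf{i}}$ are not in $R_c$. The word $w_{\mathsf{d}_{j,\beta}}$ is in $R_c$ only if $\beta=c[j]$, and in that case $cc'\notin D_{j,\beta}$.

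Suppose that $N$ is an RSFA. Then $L_s$ is a union of primes, so $cc'\in L_q\subseteq L_s$ for some $q\ne\mathsf{b}$. By (2), $L_s$ includes some $P_e$.

Suppose instead that $N$ is state-minimal. By Lemma 2, its states are exactly the states $s_q$ in (1). By (1) and (2), $s=s_{\mathsf{p}_e}$ for some $e$. The residual $P_e$ is a union of state languages of $N$. Every other state $s_q$ accepts $w_q$, which is outside $P_e$ by Properties 1–3. Therefore $L_s=P_e$.

In both cases $P_e\subseteq L_s\subseteq R_c$ for some $e$. Since $c\in A_1$, Lemma 1 forces $e=0$. So $c$ satisfies $\psi$. ∎

To apply Lemma 3, we use the usual encoding of Turing machines. Let $g\colon\{0,1\}^*\to\{0,1\}$ be computed in space $S(d)\ge d$ by a deterministic one-tape machine that halts on its first cell. For inputs of length $d$, encode each cell by a block of $O(1)$ bits holding its symbol and, if the head is there, the control state. Choose the codes of the two input symbols to differ in one bit. Add two flag bits, initially $00$. They become $1e$ when the first cell shows that the machine has halted with answer $e$, and they never change once the first flag bit is $1$. Let $T$ perform one step by local rules, and let $H_e$ be the set of configurations with flags $1e$.

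This machine has width $O(S(d))$. Each set $H_e$ and each bit of $T(c)$ depends on $O(1)$ bits of $c$. Hence $M$ and $M^\circ$ have size $O(S(d))$, whether guards are circuits, DNFs or OBDDs. The initial configuration for $x\in\{0,1\}^d$ consists of the bits of $x$, in order, together with constants. So any predicate that decides the machine computes $g$ on $\{0,1\}^d$ once its other variables are fixed.

**Theorem 1.** Let predicates over bit vectors be written in one of the following ways:

(i) as DNFs;

(ii) as OBDDs with a fixed variable order;

(iii) as circuits over the variables and one additional atomic predicate, chosen suitably for each $d$.

For every $d$ there are a reduced RSFA $M^\circ$ and an SFA $M$, both of size $O(d)$, with the following properties. The canonical RSFA of $L(M^\circ)$ has size $2^{\Omega(d)}$. The language $L(M)$ has $k=O(d)$ primes and $M$ has $k+1$ states, but every RSFA and every state-minimal SFA for $L(M)$ has size $2^{\Omega(d)}$.

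*Proof.* For (i) and (ii), let $g(x,x')=1$ iff $x=x'$, where $x,x'\in\{0,1\}^d$. This function is computable in linear space. Assign the roles of the variables so that $x$ precedes $x'$ in the given order. By Lemmas 2 and 3, it suffices to bound from below the total size of a family of predicates whose disjunction is $g$, since fixing variables enlarges neither a DNF nor an OBDD.

A satisfiable term that implies $g$ fixes all $2d$ variables, so DNFs need $2^d$ terms. For OBDDs, choose for each $x$ an accepting path of $(x,x)$ in one of the diagrams. Take the first node on it that does not test a variable of $x$. If $x\ne y$ gave the same node of the same diagram, then $(x,y)$ would be accepted. So there are at least $2^d$ nodes.

For (iii), the counting argument gives a nonconstant $g\colon\{0,1\}^d\to\{0,1\}$ of circuit complexity $\Omega(2^d/d)$. Use the machine of width $d+1$ with
$$T(x,y)=(x,1),\qquad H_e=\{(x,1)\mid g(x)=e\}.$$
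Let the additional atom denote $H_1\subseteq C$. All guards of $M$ and $M^\circ$ then have constant size. The configuration $(x,0)$ lies in $A_{g(x)}$, and the atom is false on it. Hence any predicate that decides the machine restricts to an ordinary circuit for $g$. ∎

These bounds are optimal up to the constant in the exponent, since every function of $O(d)$ variables has a DNF and an OBDD of size $2^{O(d)}$. Case (iii) shows that no conversion that builds its guards from the given ones by Boolean connectives is polynomial over all algebras, even if it shares subformulas. For ordinary circuits, we can identify exactly what a superpolynomial lower bound would require.

**Theorem 2.** Over propositional algebras with circuit guards, the following are equivalent.

(a) PSPACE ⊆ P/poly.

(b) There is a polynomial $p$ such that, for every reduced RSFA $M$, the canonical RSFA of $L(M)$ has size at most $p(|M|)$.

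(c) There is a polynomial $p$ such that every SFA $M$ whose language has $k$ primes has an equivalent RSFA of size at most $p(|M|+k)$.

*Proof.* Given $M$, sets $S,S'\subseteq Q$ and a letter $a$, one can decide $L_{S'}\subseteq a^{-1}L_S$ in polynomial space. To do so, guess a violating word letter by letter while tracking two sets of states, and apply Savitch's theorem. Under (a), this problem has circuits of polynomial size. Every prime has the form $L_S$, so fixing $M$, $S$ and $S'$ in such a circuit yields any desired canonical guard. The canonical RSFA thus has size polynomial in $|M|$ and $k$. This proves (c). It also proves (b), where $k\le|M|$.

Conversely, let $g$ be computable in polynomial space. For each input length $d$, the automata $M^\circ$ and $M$ constructed above have size polynomial in $d$, and their languages have polynomially many primes by Lemma 2. Under either (b) or (c), Lemma 3 yields a circuit of polynomial size for $g$ on $\{0,1\}^d$. ∎

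One might hope to avoid this cost by giving up residuality and taking a state-minimal SFA. Lemma 3 already rules this out. In fact, arbitrary state minimization corresponds to a larger complexity class.

**Theorem 3.** Let the input be an integer $t$ and an SFA $M$ over a propositional algebra with circuit guards.

(a) Deciding whether some RSFA with at most $t$ states accepts $L(M)$ is PSPACE-complete.

(b) Deciding whether some SFA with at most $t$ states accepts $L(M)$ is NEXP-complete. This holds even if every guard of $M$ is a conjunction of literals and every word of $L(M)$ has length two.

In both problems the guards of the automaton sought are unrestricted.

*Proof.* (a) We must count the primes. Call $S\subseteq Q$ *reachable* if it equals some $\delta(Q_0,u)$, and call $V\subseteq Q$ *co-reachable* if it equals $\{q\mid v\in L_q\}$ for some $v$. Both properties, and the inclusion $L_{S'}\subseteq L_S$, are decidable in polynomial space. For reachable $S$, the residual $L_S$ is prime iff some co-reachable $V$ meets $S$ but meets no reachable $S'$ with $L_{S'}\subsetneq L_S$. So we can count, in polynomial space, the reachable sets that are the lexicographically first representatives of a prime.

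For hardness, take an NFA over $\{0,1\}$ that accepts $\epsilon$, $0$ and $1$. It has an equivalent one-state RSFA iff it is universal, and universality is PSPACE-hard [13].

(b) For membership, we may assume $t\le|Q|$. Guess an NFA with at most $t$ states over the explicit alphabet $\{0,1\}^\nu$, and check equivalence by the subset construction in time $2^{O(|M|)}$. Such an NFA is an SFA, since every set of letters is denoted by a circuit.

For hardness we use succinct 3-colorability, which is NEXP-complete [14]. Its input is a circuit defining a symmetric irreflexive edge relation $E$ on $W=\{0,1\}^d$. By adding variables $y$ for the gates, we obtain a CNF $\theta$ of polynomial size such that $E(u,v)$ iff $\exists y\,\theta(u,v,y)$. List the following pairs $(U_1,V_1),\dots,(U_r,V_r)$, each consisting of a set of triples $(u,v,y)$ and a set of vertices.

- For each clause of $\theta$, take the triples that falsify it, paired with $W$.
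- For each $i,j\le d$ and $\alpha,\beta\in\{0,1\}$, take the triples with $u[i]=\alpha$ and $v[j]=\beta$, paired with the vertices $w$ with $w[i]\ne\alpha$ and $w[j]\ne\beta$.

A triple $(u,v,y)$ and a vertex $w$ lie in a common pair iff $\theta(u,v,y)$ is false or $w\notin\{u,v\}$.

As letters we use the triples, the vertices and markers $z_1,\dots,z_r$. They are encoded as bit vectors of a common length, with tag bits and zero padding. Define
$$L_E=\bigcup_{\kappa=1}^r(U_\kappa\cup\{z_\kappa\})(V_\kappa\cup\{z_\kappa\})\ \cup\ \{(u,v,y)\,w\mid w\ne v\}.$$
The last set is a union of $2d$ products, one for each $j$ and $\beta$, given by the conditions $v[j]=\beta$ and $w[j]\ne\beta$. Use one middle state per product, one initial state and one final state. With parallel transitions for the markers, this gives in polynomial time an SFA for $L_E$ whose guards are conjunctions of literals.

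The words of $L_E$ outside the first $r$ products are exactly the words $(u,v,y)\,u$ with $\theta(u,v,y)$ true. We call them *critical*. Note also that $(u,v,y)\,v\notin L_E$ whenever $\theta(u,v,y)$ is true. We claim that $L_E$ has an SFA with at most $r+5$ states iff the graph is 3-colorable.

Suppose that $\chi$ is a 3-coloring. Keep the first $r$ products, and for each color $\gamma$ add the product
$$\{(u,v,y)\mid\theta(u,v,y),\ \chi(u)=\gamma\}\,\{w\mid\chi(w)=\gamma\}.$$
These three products cover the critical words. They lie in $L_E$, because $\chi(v)\ne\chi(u)$ for every edge $(u,v)$. With an initial and a final state, this gives $r+5$ states.

Conversely, take an SFA for $L_E$ with at most $r+5$ states, and delete the states that lie on no accepting run. Each remaining state is reached by words of just one length, which is 0, 1 or 2. All three lengths occur, so there are at most $r+3$ middle states. Each middle state defines a product contained in $L_E$, and these products cover $L_E$.

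A product in $L_E$ that contains $z_\kappa z_\kappa$ is contained in $(U_\kappa\cup\{z_\kappa\})(V_\kappa\cup\{z_\kappa\})$. Thus $r$ distinct middle states cover no critical word. Number the other middle states by elements of $\{1,2,3\}$, and let $S_w$ be the set of those that accept the vertex $w$.

For an edge $(u,v)$, choose $y$ with $\theta(u,v,y)$. A state covering the critical word $(u,v,y)\,u$ accepts $u$, and it cannot accept $v$. So $S_u\not\subseteq S_v$, and by symmetry $S_u$ and $S_v$ are incomparable. The subsets of $\{1,2,3\}$ split into the three chains
$$\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad\{2\}\subset\{2,3\},\qquad\{3\}\subset\{1,3\}.$$
Coloring $w$ by the chain that contains $S_w$ gives a 3-coloring. ∎

**Theorem 4.** Over propositional algebras with circuit guards, the following are equivalent.

(a) NEXP ⊆ P/poly.

(b) There is a polynomial $p$ such that every SFA $M$ has an equivalent state-minimal SFA of size at most $p(|M|)$.

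*Proof.* Assume (a). We use the easy witness lemma [10], in the form given in [17]. It states that if NEXP ⊆ P/poly, then for every verifier $V(x,y)$ running in time $2^{\mathrm{poly}(|x|)}$, each $x$ that has a witness has one that is the truth table of a circuit of size $\mathrm{poly}(|x|)$.

Apply this to the verifier in Theorem 3(b), on the input $(M,t)$ with $t$ minimum. Its witness is a table of bits indexed by the triples $(q,q',a)$, together with flags for the initial and final states, padded to a power of two. Fixing $q$ and $q'$ in the witness circuit gives a guard of polynomial size. This proves (b).

Assume (b). The problem in Theorem 3(b) can then be solved in polynomial space by enumerating all SFAs of size at most $p(|M|)$ and testing equivalence. So NEXP = PSPACE. Lemma 3(b) applies to state-minimal SFAs, so the second half of the proof of Theorem 2 also gives PSPACE ⊆ P/poly. ∎

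Table 1: Output size and decision complexity of minimization

| | FA (explicit alphabet) | SFA (circuit guards) |
|---|---|---|
| Deterministic to minimal deterministic | polynomial | polynomial [7] |
| Residual to reduced | polynomial | polynomial (Prop. 1) |
| Reduced to canonical | polynomial | polynomial iff PSPACE ⊆ P/poly (Thm. 2) |
| Arbitrary to residual, in input size and $k$ | polynomial | polynomial iff PSPACE ⊆ P/poly (Thm. 2) |
| Arbitrary to state-minimal | polynomial | polynomial iff NEXP ⊆ P/poly (Thm. 4) |
| Is there a residual automaton with $\le t$ states? | PSPACE-complete | PSPACE-complete (Thm. 3) |
| Is there any automaton with $\le t$ states? | PSPACE-complete [11] | NEXP-complete (Thm. 3) |

Table 1 sets our results beside the non-symbolic ones. The closest earlier works are [9] and [16]. Fisman, Frenkel and Zilles [9] include predicate size in the size of an SFA and analyze Boolean operations, determinization and deterministic minimization. Tamm and Veanes [16] use the minterms of a language to define symbolic versions of classical automata and to search for minimal nondeterministic SFAs. We know of no earlier lower bound on the guards of canonical, residual or state-minimal nondeterministic SFAs, nor of an earlier proof of Theorem 3(b).

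Several ingredients are borrowed. The state $\mathsf{b}$ recognizes invalid computations in the manner of [13], and Denis, Lemay and Terlutte [8] already showed that natural problems on residual automata are PSPACE-hard. Those results concern the time needed to find an automaton, whereas Lemma 3 places the computation inside the guards of every admissible output. The proof of Theorem 3(b) covers the irrelevant words by forced products indexed by bit positions. This device comes from the doubly exponential lower bounds for clique cover [6] and biclique cover [3]. The passage from incomparable sets to colorings is the classical argument for arc colorings, as in [15].

For learning, Theorem 1 shows that asking only for a reduced RSFA, as [4] does, can permit an exponentially smaller output than asking for the canonical one. It also shows that, with DNF or fixed-order OBDD guards, no learner returning RSFAs can keep its output polynomial in $k$ and the size of the smallest SFA. This does not conflict with the bounds of [4, 5], which depend on $n$: the $2^\ell$ residuals $R_c$ of our language $L$ are all distinct. Our lower bound for RSFAs allows any number of states, but the one for arbitrary SFAs applies only at the exact minimum. We leave open how large the guards must be when a constant factor more states is allowed.

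**REFERENCES**

1. Jean-Camille Birget. 1992. Intersection and Union of Regular Languages and State Complexity. *Information Processing Letters* 43, 4 (1992), 185–190.
2. Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. 2009. Angluin-Style Learning of NFA. In *IJCAI*. 1004–1009.
3. L. Sunil Chandran, Davis Issac, and Andreas Karrenbauer. 2016. On the Parameterized Complexity of Biclique Cover and Partition. In *IPEC 2016*. 11:1–11:13.
4. Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2018. Query Learning of Residual Symbolic Automata. Extended abstract, *ICGI 2018*.
5. Kaizaburo Chubachi, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. 2019. Query Learning Algorithm for Residual Symbolic Finite Automata. arXiv:1902.07417.
6. Marek Cygan, Marcin Pilipczuk, and Michał Pilipczuk. 2016. Known Algorithms for Edge Clique Cover Are Probably Optimal. *SIAM Journal on Computing* 45, 1 (2016), 67–83.
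7. Loris D'Antoni and Margus Veanes. 2014. Minimization of Symbolic Automata. In *POPL 2014*. 541–554.
8. François Denis, Aurélien Lemay, and Alain Terlutte. 2002. Residual Finite State Automata. *Fundamenta Informaticae* 51, 4 (2002), 339–368.
9. Dana Fisman, Hadar Frenkel, and Sandra Zilles. 2020. On the Complexity of Symbolic Finite-State Automata. arXiv:2011.05389.
10. Russell Impagliazzo, Valentine Kabanets, and Avi Wigderson. 2002. In Search of an Easy Witness: Exponential Time vs. Probabilistic Polynomial Time. *Journal of Computer and System Sciences* 65, 4 (2002), 672–694.
11. Tao Jiang and B. Ravikumar. 1993. Minimal NFA Problems Are Hard. *SIAM Journal on Computing* 22, 6 (1993), 1117–1141.
12. Wolfgang Maass and György Turán. 1992. Lower Bound Methods and Separation Results for On-Line Learning Models. *Machine Learning* 9 (1992), 107–145.
13. Albert R. Meyer and Larry J. Stockmeyer. 1972. The Equivalence Problem for Regular Expressions with Squaring Requires Exponential Space. In *13th Annual Symposium on Switching and Automata Theory*. 125–129.
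14. Christos H. Papadimitriou and Mihalis Yannakakis. 1986. A Note on Succinct Representations of Graphs. *Information and Control* 71, 3 (1986), 181–185.
15. Svatopluk Poljak and Vojtěch Rödl. 1981. On the Arc-Chromatic Number of a Digraph. *Journal of Combinatorial Theory, Series B* 31, 2 (1981), 190–198.
16. Hellis Tamm and Margus Veanes. 2018. Theoretical Aspects of Symbolic Automata. In *SOFSEM 2018*. 428–441.
17. Ryan Williams. 2013. Improving Exhaustive Search Implies Superpolynomial Lower Bounds. *SIAM Journal on Computing* 42, 3 (2013), 1218–1244.
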